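# Halving the Exponent of Uniformly Convergent Linear Attention via Asymmetric Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features make attention linear in the sequence length, and the uniform convergence theorem for FAVOR bounds the number of features per token. That theorem needs a bounded domain and gives large and small entries the same absolute error. For softmax logits bounded by $\beta$, it requires about $de^{2\beta}$ features. We present *Fast Attention Via Asymmetric Hashing* (FAVAH), whose features are sparse and nonnegative. With $\tilde O(d/\delta^2)$ nonzero features per token, it approximates the Gaussian kernel $K$ simultaneously on all of $\mathbb R^d\times\mathbb R^d$, with error $\delta\sqrt K+\delta^2$ in place of $\delta$. The result extends to Gaussian scale mixtures. For centered keys, about $de^{\beta}$ nonzero features therefore approximate the normalized softmax attention matrix uniformly. We prove that this count is optimal for nonnegative features, up to powers of $\beta$ and $\log d$, whereas every dense feature map needs about $de^{2\beta}$.

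## 1 Introduction and related work

Attention compares each of $L$ queries with each of $L$ keys, which is expensive for long sequences. Choromanski et al. [1] write the attention matrix as $\mathbf A_{ij}=g(x_i)K(x_i,y_j)h(y_j)$ for a radial basis function (RBF) kernel $K$. Their FAVOR mechanism replaces $K$ by an inner product of $M$ orthogonal random features. Their main theorem, based on [3, 5], states that
$$M=O\!\left(\frac d{\delta^2}\log\frac{\sigma l}{\delta}\right)$$
features give kernel error $\delta$ throughout a ball of radius $l$, where $\sigma$ is the second spectral moment. Error $\epsilon$ in $\mathbf A$ follows by taking $\delta=\epsilon/(g^*h^*)$, where $g^*,h^*$ are the maxima of $|g|,|h|$. (We read their matrix norm as the largest absolute entry.) For softmax, $g^*h^*=e^\beta$ with $\beta=l^2$, so the count grows as $e^{2\beta}$.

Later work sharpened the logarithm [4], introduced positive features [2], accelerated feature evaluation [6, 7] and exploited manifold structure [8]. These maps are dense: every token uses every feature. Alon's rank bound [10] limits all such maps, as observed for the Gaussian kernel in [7, 11]. In particular, no finite width works on all of $\mathbb R^d$. The factor $e^{2\beta}$ also governs the minimax mean squared error of random features for softmax [9]. Sampling and coreset methods [19, 20] are cheaper for approximating the output for given values. They discard most keys, so they do not approximate the attention matrix.

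The cost of linear attention depends on the number of *nonzero* features per token, which suggests hashing. Random binning [3] and its weighted version [15] represent certain kernels, such as the $\ell_1$-Laplace kernel, by hash collisions. The Gaussian kernel is not the collision probability of a symmetric hash, because $1-K$ violates the triangle inequality [12]. Ball carving [13] matches its decay only up to distance-dependent factors. Hashing-based density estimators [14] and Scatterbrain [18] deal with such mismatches by evaluating the kernel on colliding pairs, so they are not feature maps. YOSO [17] instead replaces softmax by a collision probability.

We construct different hashes for queries and keys whose collision probability is proportional to the Gaussian kernel to high precision. The contributions are:

- **A stronger uniform convergence theorem** (Theorem 1). Up to logarithmic factors in the number of features per token, the error $\delta$ becomes $\delta\sqrt K+\delta^2$, and the domain may be unbounded.
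- **Half the exponent for softmax** (Corollary 1). The factor $(g^*h^*)^2$ becomes $g^*h^*$.
- **Matching lower bounds** (Theorem 2). Nonnegative features cannot improve the new exponent, and dense features cannot improve the old one.

The table counts features per token. It omits powers of $\beta$, $\log d$ and $\log(1/\delta)$, and its lower bounds concern high dimension.

| Uniform guarantee | FAVOR [1] | Any dense map | FAVAH |
|---|---|---|---|
| Gaussian kernel, error $\delta$ on $\mathbb R^d$ | none | impossible | $d/\delta^2$ |
| Gaussian kernel, error $\delta\sqrt K+\delta^2$, radius $\sqrt{2\log(1/\delta)}$ | $d/\delta^4$ | $\ge d/\delta^4$ | $d/\delta^2$ |
| Normalized softmax rows, centered keys, $\ell_1$ error $1/10$ | $de^{2\beta}$ | $\ge de^{2\beta}$ | $de^{\beta}$ |

The Appendix contains complete proofs.

## 2 Generalized Attention via the FAVAH mechanism

### 2.1 Preliminaries - kernels, sparse features and hash pairs

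Let $x_i=d^{-1/4}\mathbf Q_i^\top$ and $y_j=d^{-1/4}\mathbf K_j^\top$ be the rescaled queries and keys. Generalized Attention [1] normalizes the rows of $\mathbf A_{ij}=g(x_i)K(x_i,y_j)h(y_j)$ and multiplies the result by the value matrix $\mathbf V$. We consider RBF kernels
$$K(x,y)=\mathbb E\cos(\omega^\top(x-y)),\qquad \omega\text{ rotation invariant},\qquad 0<\sigma=\mathbb E\|\omega\|^2<\infty .$$
Such a kernel is a *Gaussian scale mixture* if $K(x,y)=\mathbb E\,e^{-S^2\|x-y\|^2/2}$ for a random $S\ge0$. By Schoenberg's theorem, this covers every continuous radial profile that is positive definite in all dimensions. Softmax is the case $S=1$ and $g(x)=h(x)=e^{\|x\|^2/2}$.

A feature map gives an estimate $\widehat K(x,y)=\langle\phi(x),\psi(y)\rangle$, and hence $\widehat{\mathbf A}_{ij}=g(x_i)\widehat K(x_i,y_j)h(y_j)$. Its *width* is the number of coordinates. It is *$M$-sparse* if every $\phi(x)$ and $\psi(y)$ has at most $M$ nonzero coordinates.

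A *hash pair* is a random pair of maps $(H,H')$, each returning a label or the symbol $\perp$. A query $x$ and a key $y$ *collide* if $H(x)=H'(y)\ne\perp$. Concatenating independent hash pairs, with output $\perp$ if any component is $\perp$, multiplies collision probabilities.

Throughout, $C$ and $c$ denote positive absolute constants. Given $\delta\in(0,1/2]$, put
$$\mu=\delta^2/8,\qquad \ell=\max\{\ell_0,\lceil3\log(1/\mu)\rceil\},$$
where $\ell_0$ is a large absolute integer. We use $m$ projections to dimension $k$, in one of two settings:
$$\textit{lean: } m=1,\ k=2\ell^5;\qquad\qquad \textit{fast: } m=k=2\lceil\ell^{5/6}\rceil .$$
Set $n=km/2$, $J=10\ell$, $T=e^{2\ell}$, $\eta=\sqrt{12J/n}$ and $\lambda=1+\eta$. For large $\ell_0$, both settings satisfy
$$m\le\ell\le n,\qquad 2n\le e^\ell,\qquad \sqrt\eta\le1/40. \tag{1}$$

### 2.2 Towards FAVAH: hashing the Gaussian kernel in low dimension

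We start from the grids of balls of Andoni and Indyk [13] and cut each ball by a random hyperplane. Queries are accepted on one side and keys on the other. As in Crofton's formula, this multiplies the collision probability by a factor proportional to the distance. Mixing over radii, in the spirit of decompositions of radial functions into ball overlaps [23], then produces a Gaussian.

A *trial* on $\mathbb R^k$ draws:

- a scale $t$, equal to $1$ with probability $1/(1+2\ell)$, and otherwise with $\log t$ uniform on $[0,\log T]$;
- a radius $\rho$ with the chi distribution $\chi_{k+3}$;
- a uniform shift of the lattice $2\rho\mathbb Z^k$, whose points are the centers of disjoint open balls of radius $\rho$;
- a uniform unit vector $\theta$ and a uniform $s\in[-\rho,\rho]$.

Suppose $2tx$ lies in the ball with center $o$. As a query, $x$ receives the lattice index of $o$ if $\theta^\top(2tx-o)\le s$. As a key, it receives that index if $\theta^\top(2tx-o)>s$. In all other cases it receives $\perp$.

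Let $\kappa$ be the fraction of space covered by the balls. The unit ball contains a cube of side $2/\sqrt k$, so $\kappa\ge k^{-k/2}$. Run $U=\lfloor1/\kappa\rfloor$ independent trials, and draw $j,j'$ independently and uniformly from $\{1,\dots,\ell\}$. The **ball hash** of a query is the number and label of the $j$-th trial that accepts it, or $\perp$ if there is none. Keys use $j'$ in place of $j$.

### 2.3 Towards FAVAH: removing the bias of random projections

Append a coordinate equal to $0$ to each query and $e^{-\ell}$ to each key. Let $z\in\mathbb R^{d+1}$ be the difference of the extended vectors, and let $v=\|z\|^2/2$. Apply $m$ independent $k\times(d+1)$ matrices with independent $\mathcal N(0,\lambda/(2n))$ entries, each followed by an independent ball hash.

The probability that all $m$ hashes collide is nearly proportional to $(1+\lambda v/n)^{-n}$. To obtain $e^{-v}$, we must multiply it by
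$$F(v)=e^{-v}(1+\lambda v/n)^n=\sum_{j\ge0}b_j\frac{v^j}{j!}. \tag{2}$$
The choice $\lambda>1$ makes $b_0,\dots,b_J$ positive (Lemma 2). We can therefore realize this factor by mixing and concatenating hashes that favor distant points, a device from distance-sensitive hashing [16].

The **correction hash** draws $j\in\{0,\dots,J\}$ with probability proportional to $b_jJ^{2j}/(2j)!$. It also draws $\zeta\sim\mathcal N(0,\mathbf I_{d+1})$ and independent uniform $s_1,\dots,s_{2j}\in[0,1]$. An extended query $x$ receives the bits $\lfloor\zeta^\top x/J+s_i\rfloor\bmod2$ for $i\le 2j$. A key receives the complements of its own bits.

The **Gaussian hash** is the concatenation of the $m$ projected ball hashes and the correction hash.

**Proposition 1.** *There is an explicit number $W$, independent of $d$, such that the collision probability $p$ of the Gaussian hash satisfies*
$$\big|W\,p(x,y)-e^{-\|x-y\|^2/2}\big|\le\mu\qquad\text{for all }x,y\in\mathbb R^d .$$
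*In the lean setting $W\le C\ell^8$. In the fast setting $W\le\exp(C\ell^{5/6}\log\ell)=\delta^{-o(1)}$.*

For a scale mixture, we draw $S$ and hash $Sx$ and $Sy$. Averaging over $S$ gives $|Wp-K|\le\mu$.

### 2.4 FAVAH: Fast Attention Via Asymmetric Hashing

Let the tokens lie in $\mathcal X\subseteq\mathbb R^d$. Choose $r<\infty$ such that
$$|K(x,y)|\le\mu\quad\text{whenever }x,y\in\mathcal X\text{ and }\|x-y\|>r. \tag{3}$$
If $\mathcal X$ is bounded, its diameter always works. For the Gaussian kernel, $r=\sqrt{2\log(1/\mu)}$ works on all of $\mathbb R^d$.

To control an unbounded domain we make the estimator periodic. Put
$$\alpha=\mu/\sqrt\sigma,\qquad P=\lceil(d+r\sqrt d/\alpha)/\mu\rceil,\qquad [x]=\lfloor x/\alpha\rfloor\in\mathbb Z^d .$$
Draw $\xi$ uniformly from $\{0,\dots,P-1\}^d$ and write
$$[x]+\xi=P\,\mathrm{cell}(x)+\mathrm{loc}(x),\qquad \mathrm{loc}(x)\in\{0,\dots,P-1\}^d .$$
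The *address* of a query or key $x$ is $\mathrm{cell}(x)$ concatenated with the corresponding hash of $\alpha\,\mathrm{loc}(x)$ from Sec. 2.3. With $M$ independent repetitions, FAVAH uses
$$\widehat K(x,y)=\frac WM\,\#\{\text{repetitions in which the addresses of }x\text{ and }y\text{ collide}\}. \tag{4}$$
This is a nonnegative $M$-sparse feature map, with one coordinate per repetition and address. It is drawn without looking at the data.

**Algorithm 1: FAVAH (bidirectional or unidirectional).**

1. Set $\mathbf C=[\mathbf V\ \ \mathbf 1_L]$ and $\mathrm{Buf}=0\in\mathbb R^{L\times(d+1)}$.
2. For each repetition, start with an empty table. *Writing* token $j$ adds $h(y_j)\mathbf C_j$ at its key address. *Reading* token $i$ adds the entry at its query address to $\mathrm{Buf}_i$. The address $\perp$ is skipped.
   - In the bidirectional case, write all tokens and then read all tokens.
   - In the unidirectional case, write and then read token $i$, for $i=1,\dots,L$.
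3. Return the first $d$ columns of $\mathrm{Buf}$, divided by the last column.

We also consider a simpler variant for arbitrary RBF kernels, *localized cosine features*. In each repetition the address is $\mathrm{cell}(x)$ alone. The feature value is $\sqrt{2/M}\cos(\alpha\,\omega^\top\mathrm{loc}(x)+b)$, with a fresh frequency $\omega$ and a uniform phase $b$.

### 2.5 Time and space complexity analysis

An address costs $\tau=O(dkm+mk^{k/2+1}+\ell)$ real arithmetic operations. With hash tables, Algorithm 1 takes expected time $O(LM\tau)$.

In the fast setting $\tau=d\,\delta^{-o(1)}$, so the time is $LMd\,\delta^{-o(1)}$, compared with $O(LMd)$ for FAVOR. The lean setting uses fewer features, but its addresses take time quasi-polynomial in $1/\delta$.

Repetitions can be processed one at a time, each with a table of at most $L$ entries. Autoregressive decoding must keep all the tables. The saving is thus in work per token, and Theorem 2(a) shows that the total width cannot be reduced in the same way.

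## 3 Theoretical convergence analysis

The number of nonzero features needed is independent of $L$. For decaying kernels it is also independent of the norms of the queries and keys.

**Theorem 1 (Uniform convergence of FAVAH).** *Let $K$ be an RBF kernel, let $\mathcal X\subseteq\mathbb R^d$ be bounded or unbounded, and let $\delta,\gamma\in(0,1/2]$. Let $r$ satisfy (3), and put*
$$M_0=\frac C{\delta^2}\left(d\log\frac{d+r\sqrt\sigma}{\delta}+\log\frac1\gamma\right).$$

*(a) If $K$ is a Gaussian scale mixture and $M\ge WM_0$, then with probability at least $1-\gamma$ the estimator (4) satisfies*
$$|\widehat K(x,y)-K(x,y)|\le\delta\sqrt{K(x,y)}+\delta^2\qquad\text{for all }x,y\in\mathcal X. \tag{5}$$

*(b) For any RBF kernel, $M\ge M_0$ localized cosine features satisfy $|\widehat K-K|\le\delta$ on $\mathcal X\times\mathcal X$ with probability at least $1-\gamma$.*

For the Gaussian kernel on $\mathbb R^d$ and constant $\gamma$, we have $M_0=O(d\delta^{-2}\log(d/\delta))$. Part (b) is thus the guarantee of [1] with the radius removed. Part (a) pays the factor $W$ and shrinks the error on small entries to as little as $\delta^2$. This is what reduces the exponent for softmax.

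**Corollary 1 (Softmax attention).** *Let $R>0$, $\beta=R^2/\sqrt d$ and $0<\epsilon\le1/6$. With any constant probability, lean FAVAH with*
$$M=O\!\left(\frac{d\,e^{\beta}}{\epsilon^2}\Big(\beta+\log\frac1\epsilon\Big)^{8}\Big(\beta+\log\frac d\epsilon\Big)\right)$$
*has the following two properties, simultaneously for all $L$ and all $\mathbf Q,\mathbf K$ with row norms at most $R$.*

1. *Every entry satisfies $|\widehat{\mathbf A}_{ij}-\mathbf A_{ij}|\le\epsilon\sqrt{\mathbf A_{ij}}+\epsilon^2$.*
2. *If the unmasked entries of a row of $\mathbf A$ average at least $1$, the normalized row has $\ell_1$ error at most $3\epsilon$. This applies to every row of bidirectional attention whose keys have mean zero.*

*Fast FAVAH gives the same guarantees in expected time $Ld^2\log(2d)\,(e^\beta/\epsilon^2)^{1+o(1)}$.*

Subtracting the mean key does not change bidirectional softmax attention, but $R$ must bound the keys after this subtraction. Without centering, replacing $\epsilon$ by $\epsilon e^{-\beta/2}$ gives relative error $2\epsilon$ in every entry with about $de^{2\beta}/\epsilon^2$ features. The theorem of [1] needs about $de^{4\beta}/\epsilon^2$ for that guarantee.

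**Theorem 2 (Optimality).** *Let $\beta\ge C$ and $d\ge\beta^6$. Let $\phi,\psi$ be feature maps on the ball of radius $\sqrt\beta$. Suppose that, for every query $x$ and every finite list of keys $y_j$ with mean zero in this ball, normalizing $(\langle\phi(x),\psi(y_j)\rangle)_j$ to sum to one gives a row within $1/10$ in $\ell_1$ of $\mathrm{softmax}((x^\top y_j)_j)$.*

*(a) The width is at least $c\,de^{2\beta}/\beta^3$, whatever the signs of the features.*

*(b) If the features are nonnegative and $M$-sparse, then, whatever the width,*
$$M\ge\frac{c\,d\,e^\beta}{\beta^4(\beta+\log d)} .$$

Theorem 2 applies to random maps with a uniform guarantee by fixing a successful outcome. It also shows that Theorem 1(a) is nearly optimal. Take $e^\beta=(30\delta)^{-2}$. By the proof of Corollary 1, any map satisfying (5) for the Gaussian kernel meets the hypothesis of Theorem 2 after multiplication by $g$ and $h$. For small $\delta$ and $d\ge\beta^6$, it therefore needs width $d/\delta^4$ and, if nonnegative, sparsity $d/\delta^2$, up to logarithmic factors.

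## 4 Conclusion

Sparse nonnegative features remove the radius from uniform kernel approximation and make the error adapt to the size of the entry. For softmax with centered keys they reduce the exponent from $2\beta$ to $\beta$, which is optimal among nonnegative features.

Unlike FAVOR, FAVAH is slightly biased, by at most $3\delta^2/8$ in the kernel. It brings no gain when only absolute error on a small ball is required. We leave open whether signed sparse features can beat $e^\beta$, and whether the time overhead can be made polylogarithmic.

## 5 Broader impact

**Research on efficient attention:** The results show that rank lower bounds do not determine the work per token needed to approximate the attention matrix.

**Practical use:** The constants are large and no experiments were run. We make no claim of a speedup at current model sizes.

## APPENDIX

## A Theoretical results

### A.1 The ball hash

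**Lemma 1.** *There is $W_1\le Ck\ell^3$ such that the collision probability $p_1$ of the ball hash, for points at distance $u$, satisfies*
$$e^{-u^2/2}-e^{-\ell}-e^{-T^2u^2/2}\le W_1p_1\le e^{-u^2/2}.$$

*Proof.* Consider one trial and condition on $t$ and $\rho$. The scaled points are at distance $2tu$. The balls of radius $\rho$ around them intersect in two caps, each cut at distance $tu$ from its center. Hence the points lie in a common lattice ball with probability
$$\kappa\,\mathbb P(\rho|Y_1|\ge tu),$$
where $Y$ is uniform in the unit ball of $\mathbb R^k$.

Given this event, both projections onto $\theta$, measured from the center, lie in $(-\rho,\rho)$. The offset $s$ separates them in the required order with probability
$$\frac{2tu\,\mathbb E(\theta_1)_+}{2\rho}=\frac{tu\,\mathbb E|\theta_1|}{2\rho}.$$

The density of $\chi_{k+3}$ at $\rho$ is $\rho/\mathbb E\chi_{k+2}$ times the density of $\chi_{k+2}$. Also $\chi_{k+2}Y\sim\mathcal N(0,\mathbf I_k)$, because the first $k$ coordinates of a uniform unit vector in $\mathbb R^{k+2}$ are uniform in the ball. Write $\Psi(w)=\mathbb P(|\mathcal N(0,1)|\ge w)$. Averaging over $\rho$, the trial collides with probability
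$$\kappa\vartheta\,tu\,\Psi(tu),\qquad\text{where}\quad\vartheta=\frac{\mathbb E|\theta_1|}{2\,\mathbb E\chi_{k+2}}=\frac{\sqrt{2/\pi}}{2\,\mathbb E\chi_k\,\mathbb E\chi_{k+2}}\ge\frac ck .$$
Averaging over $t$ gives the collision probability of one trial:
$$p_0=\frac{\kappa\vartheta}{1+2\ell}\left(u\Psi(u)+\int_u^{Tu}\Psi(w)\,dw\right).$$
Integration by parts gives $u\Psi(u)+\int_u^\infty\Psi=\sqrt{2/\pi}\,e^{-u^2/2}$. Applying this identity at $u$ and at $Tu$ shows that the bracket equals $\sqrt{2/\pi}\,(e^{-u^2/2}-E)$, where $0\le E\le e^{-T^2u^2/2}$.

A trial accepts a given point with probability at most $\kappa$. Thus $\ell$ or more trials accept it with probability at most $\binom U\ell\kappa^\ell\le1/\ell!$.

The ball hash collides through trial $i$ exactly when that trial collides and $j,j'$ equal its ranks among the trials accepting the query and the key. Given that trial $i$ collides, these ranks depend only on earlier trials. Both are at most $\ell$ with probability at least $1-2/\ell!\ge1-e^{-\ell}$. Summing over these disjoint events gives
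$$(1-e^{-\ell})\,Up_0/\ell^2\le p_1\le Up_0/\ell^2 .$$
Take $W_1=\sqrt{\pi/2}\,\ell^2(1+2\ell)/(U\kappa\vartheta)$. Since $U\kappa\ge1/2$, this is at most $Ck\ell^3$. ∎

### A.2 The correction hash

**Lemma 2.** *The coefficients in (2) satisfy $0<b_j\le\eta^j$ for $0\le j\le J$. Put $W_2=\sum_{j\le J}b_jJ^{2j}/(2j)!$. Then $W_2\le e^{\sqrt\eta J}\le e^{\ell/4}$, and the collision probability $p_2$ of the correction hash satisfies*
$$|W_2p_2-F(v)|\le2e^{-\ell}\qquad\text{whenever }v\le\ell .$$

*Proof.* The function $F$ solves $(1+\lambda v/n)F'=(\eta-\lambda v/n)F$. Differentiating $j$ times at zero gives $b_0=1$, $b_1=\eta$ and
$$b_{j+1}=\eta b_j-\frac{\lambda j}{n}(b_j+b_{j-1}).$$
For $j\le J$ we have $\lambda j/n\le2J/n=\eta^2/6$. If $b_j\ge\eta b_{j-1}/2>0$, then $b_j+b_{j-1}\le3b_j/\eta$, and so
$$\eta b_j/2\le b_{j+1}\le\eta b_j .$$
The first claim follows by induction. It gives $W_2\le\cosh(\sqrt\eta J)$, and $\sqrt\eta J\le\ell/4$ by (1).

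Let $Z=\zeta^\top z\sim\mathcal N(0,2v)$. Given $\zeta$, one query bit matches the corresponding key bit when the two floors differ by an odd integer. This has probability $\mathrm{dist}(Z/J,2\mathbb Z)$. Put $\widetilde Z=\mathrm{dist}(Z,2J\mathbb Z)$. Then
$$W_2p_2=\sum_{j\le J}b_j\frac{\mathbb E\widetilde Z^{2j}}{(2j)!},\qquad\text{while}\qquad\sum_{j\le J}b_j\frac{v^j}{j!}=\sum_{j\le J}b_j\frac{\mathbb EZ^{2j}}{(2j)!}.$$
We have $\widetilde Z\le|Z|$, with equality when $|Z|\le J$. Since $0<b_j\le1$, for $v\le\ell$ the two sums differ by at most
$$\mathbb E\big[e^{|Z|}\mathbf 1_{|Z|>J}\big]\le e^{-J}\,\mathbb Ee^{2|Z|}\le2e^{-J+4v}\le2e^{-6\ell}.$$

The Taylor coefficients of $F$ are bounded in absolute value by those of $e^ve^{\lambda v}$, so $|b_j|\le3^j$ for every $j$. The terms of (2) with $j>J$ therefore contribute at most
$$\sum_{j>J}\frac{(3\ell)^j}{j!}\le e^{-J}e^{3e\ell}\le e^{-\ell}.$$
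Adding the two errors proves the lemma. ∎

### A.3 Proof of Proposition 1

The appended coordinate ensures that $v\ge e^{-2\ell}/2$ and $|e^{-v}-e^{-\|x-y\|^2/2}|\le e^{-2\ell}$.

After one projection, the squared distance $u^2$ is distributed as $(\lambda v/n)\chi_k^2$. Using (1),
$$\mathbb Ee^{-u^2/2}=(1+\lambda v/n)^{-k/2},\qquad \mathbb Ee^{-T^2u^2/2}\le\frac n{T^2v}\le2ne^{-2\ell}\le e^{-\ell}.$$
Let $\bar p_1$ be the collision probability of one projected ball hash. By Lemma 1, $W_1\bar p_1$ lies in $[0,1]$ and is within $2e^{-\ell}$ of $(1+\lambda v/n)^{-k/2}$. Hence $(W_1\bar p_1)^m$ is within $2me^{-\ell}$ of $w=(1+\lambda v/n)^{-n}$.

Set $W=W_1^mW_2$. Since $p=\bar p_1^{\,m}p_2$ and $W_2\le e^{\ell/4}$,
$$|Wp-wW_2p_2|\le2\ell e^{-3\ell/4}.$$

It remains to compare $wW_2p_2$ with $e^{-v}$.

- If $v\le\ell$, then $wF(v)=e^{-v}$ and $w\le1$. Lemma 2 gives $|wW_2p_2-e^{-v}|\le2e^{-\ell}$.
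- If $v>\ell$, then $w\le(1+\ell/n)^{-n}\le2^{-\ell}$, because $\ell\le n$. Both $wW_2p_2$ and $e^{-v}$ then lie in $[0,e^{-0.4\ell}]$.

For large $\ell_0$, the total error is at most
$$2\ell e^{-3\ell/4}+e^{-0.4\ell}+e^{-2\ell}\le e^{-\ell/3}\le\mu .$$

Finally, $W\le(Ck\ell^3)^me^{\sqrt\eta J}$. We have $\sqrt\eta J\le34$ in the lean setting and $\sqrt\eta J\le30\ell^{5/6}$ in the fast setting, which gives the stated bounds. ∎

### A.4 Proof of Theorem 1

In both parts, $\widehat K(x,y)$ is an average of $M$ independent copies of a variable $X(x,y)$. In (a), $X\in\{0,W\}$. In (b), $|X|\le2$. Write $\overline K=\mathbb EX$.

**Bias.** By rotation invariance, $\mathbb E|\omega^\top w|\le\sqrt{\sigma/d}\,\|w\|$ for all $w\in\mathbb R^d$. Thus $K$ is $\sqrt{\sigma/d}$-Lipschitz as a function of $x-y$. Rounding changes $x-y$ by at most $\alpha\sqrt d$, so
$$|K(\alpha[x],\alpha[y])-K(x,y)|\le\mu .$$

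Condition on $\xi$. If the cells differ, then $X=0$. If they agree, then $\mathrm{loc}(x)-\mathrm{loc}(y)=[x]-[y]$. The conditional mean of $X$ is then within $\mu$ of $K(\alpha[x],\alpha[y])$ in (a), by Proposition 1, and equal to it in (b).

If $\|x-y\|\le r$, the cells differ with probability at most
$$\frac{\|[x]-[y]\|_1}P\le\frac{d+r\sqrt d/\alpha}P\le\mu .$$
If $\|x-y\|>r$, then $|K(x,y)|\le\mu$ by (3). In either case, differing cells contribute at most $\mu$ to the bias. Therefore
$$|\overline K(x,y)-K(x,y)|\le3\mu\qquad\text{for all }x,y\in\mathcal X. \tag{6}$$

**Reduction to finitely many pairs.** The variable $X(x,y)$ depends on $(x,y)$ only through $[x]\bmod P$ and $[x]-[y]$. It vanishes identically if $\|[x]-[y]\|_\infty\ge P$. There are thus at most $(2P^2)^d$ averages to control. Put
$$\Gamma=d\log(2P^2)+\log(2/\gamma).$$
By the definition of $P$, we have $M_0\ge32\Gamma/\delta^2$ if the constant in $M_0$ is large enough.

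**Part (a).** The variance of $X$ is at most $W\overline K$. By Bernstein's inequality and a union bound, with probability at least $1-\gamma$, all pairs satisfy
$$|\widehat K-\overline K|\le\sqrt{2\overline K\,W\Gamma/M}+W\Gamma/M .$$
Since $W\Gamma/M\le\mu$, combining this with (6) gives
$$|\widehat K-K|\le\sqrt{2\mu(K+3\mu)}+4\mu\le\sqrt{2\mu K}+7\mu\le\delta\sqrt K+\delta^2 .$$

**Part (b).** By Hoeffding's inequality and the same union bound, $|\widehat K-\overline K|\le\sqrt{8\Gamma/M}\le\delta/2$ for all pairs, with probability at least $1-\gamma$. The bias adds $3\mu\le\delta/2$. ∎

### A.5 Proof of Corollary 1

Apply Theorem 1(a) to the Gaussian kernel with $\delta=\epsilon e^{-\beta/2}$. The feature count and running time follow from Proposition 1 and Sec. 2.5. Multiplying (5) by $g(x_i)h(y_j)\le e^\beta$ gives
$$|\widehat{\mathbf A}_{ij}-\mathbf A_{ij}|\le\delta\sqrt{e^\beta\mathbf A_{ij}}+\delta^2e^\beta=\epsilon\sqrt{\mathbf A_{ij}}+\epsilon^2 .$$

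Suppose a row has $L'$ unmasked entries with sum $Z\ge L'$. By Cauchy–Schwarz, its total error satisfies
$$\Delta=\sum_j|\widehat{\mathbf A}_{ij}-\mathbf A_{ij}|\le\epsilon\sqrt{L'Z}+\epsilon^2L'\le(\epsilon+\epsilon^2)Z .$$
The approximate row sum is at least $Z-\Delta>0$. The normalized rows therefore differ in $\ell_1$ by at most $2\Delta/(Z-\Delta)$, which is at most $3\epsilon$ for $\epsilon\le1/6$.

If the keys have mean zero, Jensen's inequality gives $\sum_je^{x_i^\top y_j}\ge L$. ∎

### A.6 Proof of Theorem 2

The parameters of Sec. 2 are not used here. We first turn the hypothesis on rows into bounds on entries.

Fix $x,y$ in the ball, and put $E=e^{|x^\top y|}$ and $N=\lceil E\rceil$. Use the keys $y$, $-y$ and $N$ copies of $0$. Softmax gives the zero keys total weight in $[1/3,2/3]$. It gives $y$ weight at most $2/3$, and at least $1/4$ if $x^\top y\ge0$.

The corresponding approximate weights therefore satisfy $\widehat w_0\in[1/5,1]$ and $|\widehat w_y|\le1$, with $\widehat w_y\ge1/10$ if $x^\top y\ge0$. In particular, $\langle\phi(x),\psi(0)\rangle\ne0$. Divide $\phi(x)$ by this number, which preserves width, sparsity and, in (b), nonnegativity. Then $a(x,y):=\langle\phi(x),\psi(y)\rangle$ equals $N\widehat w_y/\widehat w_0$, so
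$$|a(x,y)|\le10e^{|x^\top y|},\qquad a(x,y)\ge e^{x^\top y}/10\quad\text{if }x^\top y\ge0. \tag{7}$$
From now on we work on the cube $\mathcal C=\{\pm\sqrt{\beta/d}\}^d$.

**Part (a).** This is a standard application of Alon's theorem [10], as in [7, 11]. That theorem states that a real $D\times D$ matrix with unit diagonal and off-diagonal entries of absolute value at most $\varepsilon$, where $D^{-1/2}\le\varepsilon<1/4$, has rank at least $c\log D/(\varepsilon^2\log(1/\varepsilon))$.

Two independent uniform points of $\mathcal C$ satisfy $|x^\top y|>1$ with probability at most $2e^{-d/(2\beta^2)}$. By a union bound, there are $D=\lfloor e^{d/(4\beta^2)}\rfloor$ points with pairwise $|x^\top y|\le1$.

Restrict $a$ to these points and divide each row by its diagonal entry. By (7), the off-diagonal entries are at most $\varepsilon=300e^{-\beta}$ in absolute value. The conditions on $\varepsilon$ hold because $\beta$ is large and $d\ge\beta^6$. The rank, and hence the width, is at least $c\,de^{2\beta}/\beta^3$.

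**Part (b).** We construct a walk that keeps many features active while moving to an almost orthogonal point. The comparison of short and long walks follows lower bounds for locality-sensitive hashing [21]. The conditional resampling follows entropy proofs of Sidorenko-type inequalities [22].

Assume $M\le de^\beta$, since otherwise we are done. Let $n$ be the least odd integer at least $\beta\log\beta$, and put
$$b=\lfloor d/\beta\rfloor,\qquad q=\left\lfloor\frac d{\beta^4(\beta+1+\log d)}\right\rfloor .$$
For large $\beta$ and $d\ge\beta^6$, we have $q\ge1$ and $n^2\le\beta^3$. Hence
$$\beta n^2q\log(2M)\le d. \tag{8}$$

*Step 1: the walk.* A *free step* on $\mathcal C$ performs $b$ successive flips of independent uniform coordinates. It is a symmetric Markov kernel. Let $x$ be uniform and let $y$ be one free step from $x$. Then $x^\top y\ge\beta-2$, so $a(x,y)\ge e^{\beta-2}/10$ by (7).

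Given $(x,y)$, draw $I=(i_1,\dots,i_q)$ with independent entries from the distribution
$$\pi_i=\phi_i(x)\psi_i(y)/a(x,y).$$
Let $\mathsf P$ be the law of $(x,y,I)$. It has finite support.

Draw $(z_0,I)$ with the law of $(x,I)$. For even $t$, draw $z_{t+1}$ from $\mathsf P(y\mid x=z_t,I)$. For odd $t$, draw it from $\mathsf P(x\mid y=z_t,I)$. By induction, every consecutive pair together with $I$ has law $\mathsf P$, with the even-indexed point in the role of $x$. Since $n$ is odd, $(z_n,I)$ has the law of $(y,I)$.

*Step 2: the endpoints share substantial weight.* Let $N_j$ be the multiplicity of $i_j$ in $I$. By nonnegativity,
$$a(z_0,z_n)\ge\sum_{j=1}^q\frac{\phi_{i_j}(z_0)\,\psi_{i_j}(z_n)}{N_j},$$
and every term is almost surely positive. Apply the arithmetic–geometric mean inequality, and then take logarithms and expectations. Only the laws of $(z_0,I)$ and $(z_n,I)$ enter, so
$$\begin{aligned}\mathbb E\log a(z_0,z_n)&\ge\log q+\mathbb E_{\mathsf P}\log\frac{\phi_{i_1}(x)\psi_{i_1}(y)}{N_1}\\&=\log q+\mathbb E_{\mathsf P}\log a(x,y)-\mathbb E_{\mathsf P}\log\frac{N_1}{\pi_{i_1}}.\end{aligned}$$
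Given $(x,y)$, the mean of $N_1/\pi_{i_1}$ is $\sum_{i:\pi_i>0}(1+(q-1)\pi_i)\le M+q$. Jensen's inequality now gives
$$\mathbb E\log a(z_0,z_n)\ge\beta-2-\log10+\log\frac q{M+q}. \tag{9}$$

*Step 3: the endpoints are almost orthogonal.* Compare the walk with one that starts from the same $(z_0,I)$ and takes free steps. By the chain rule, their relative entropy $\mathcal D$ is a sum of $n$ terms. Each term is the mutual information under $\mathsf P$ between $I$ and one of $x,y$, conditional on the other. Given either $x$ or $y$, the tuple $I$ takes at most $M^q$ values. Hence
$$\mathcal D\le nq\log M .$$

Let $G=z_0^\top z_n$, and let $\mathbb E_0$ denote expectation for the free walk. Then
$$0\le\mathbb E_0G=\beta(1-2/d)^{nb}\le\beta e^{-n/\beta}\le1 .$$
For the free walk, $G$ is a function of $nb$ independent coordinate choices, and changing one of them changes $G$ by at most $4\beta/d$. The bounded differences inequality gives, for $\theta>0$,
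$$\mathbb E_0\,e^{\theta|G-\mathbb E_0G|}\le2\exp(2\theta^2n\beta/d).$$
By the Donsker–Varadhan inequality and (8),
$$\mathbb E|G-\mathbb E_0G|\le\inf_{\theta>0}\left(\frac{\mathcal D+\log2}\theta+\frac{2\theta n\beta}d\right)\le\sqrt{\frac{8\beta n^2q\log(2M)}d}\le\sqrt8 .$$
Thus $\mathbb E|G|\le4$, and (7) yields $\mathbb E\log a(z_0,z_n)\le\log10+4$.

Comparing this with (9) gives $M+q\ge q\,e^{\beta-6}/100$. For large $\beta$ this implies $M\ge c\,qe^\beta$, which proves (b). ∎
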